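# Causal Discovery from Unpaired Data in Stable Systems with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the effect of covariates $X$ on a response $Y$ can be learned when $X$ and $Y$ are never measured on the same unit, and the experiments shift the covariates in unknown ways. We allow nonlinear mechanisms, feedback, and non-additive hidden confounding of any dimension. We assume Lipschitz mechanisms, a stability condition and a density condition.

With constant shifts the effect is not identifiable, even from paired data with known shifts. We prove that it becomes identifiable when the shifts are *inexact*, meaning that their size varies slightly with the level of their target. If the experiments include all constant shifts and all sufficiently small smooth distortions of them, then the unlabelled collection of pairs (law of $X$, law of $Y$) determines the law of $Y$ under every intervention $do(X:=x)$. The main step is a rigidity theorem: the laws of $X$ determine the unknown shifts up to a monotone recalibration.

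We deduce consistency over compact model classes when the numbers of experiments and repetitions both grow. Finally, for known shifts, we show that unpaired data need inexact shifts on every covariate, while paired data need them exactly on a set that meets every cycle.

## Contributions from others

The problem comes from Hoffmann (2021), who credits Jonas Peters and Niklas Pfister with the idea of two data sets linked only by their interventions. Our stability condition is of the type used by Rosen (1965). The proof of Proposition 4(b) is a quantitative relative of the argument of Hohenberg and Kohn (1964).

Section 3.3 writes a contrast between experiments as an integral of marginal effects over the units that cross a threshold. This idea is due to the literature on instrumental variables; see Angrist et al. (2000) for simultaneous equations, and Heckman et al. (2006) and Lee and Salanié (2018) for multivalued treatments. The standard results from analysis that we use are in Brezis (2011) and Evans and Gariepy (2015).

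## 1 Introduction

A destructive measurement forces the researcher to record the covariates on some units and the response on others. If it is also unknown what each experiment did, then all that remains is one distribution of $X$ and one distribution of $Y$ per experiment. Hoffmann (2021) asked whether such data reveal the causes of $Y$ when there are hidden variables. For linear Gaussian acyclic models, he gave simulation evidence for the method POLS, and showed that DPOLS, which uses a second sample of the covariates, is consistent. Schur et al. (2026) developed estimation and inference for linear effects from unpaired data with few repetitions.

Several lines of work go beyond linear acyclic models.

- Nonparametric instrumental variable regression allows nonlinear effects, with confounding that enters the response additively (Newey and Powell, 2003; van der Laan et al., 2025).
- Control variables remove additivity, using paired data and a triangular system with scalar first-stage noise (Imbens and Newey, 2009).
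- With feedback, backShift learns linear models from unknown shifts (Rothenhäusler et al., 2015), and Masten (2018) treats linear systems with random coefficients and observed instruments. Matzkin (2008) and Sethuraman and Fekri (2025) treat nonlinear systems whose noise is in one-to-one correspondence with the observed endogenous variables.
- Mooij et al. (2020) and Turkoglu et al. (2026) learn cyclic graph structure under unknown intervention targets, from jointly measured variables.

We know of no result that identifies interventional distributions when feedback, non-additive confounding, unknown interventions and unpaired data occur together.

In this paper we give such a result for stable models (Definition 1). It starts from a doubt at the end of Hoffmann's thesis: would all units in an experiment really receive the same shift? One natural departure is that a reagent acts a little more strongly at some levels of its target than at others. We show that this departure carries the missing information. Constant shifts can hide a causal effect completely (Theorem 14). If the experiments also range over all small smooth distortions of constant shifts, then the law of $Y$ under $do(X:=x)$ is identified for every $x$ (Theorem 12). The distortions may be arbitrarily small. We need not know the graph, the shifts, or which experiments have a shift in common.

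The difficulty is that feedback spreads a shift of one covariate to all the others. A competing model might therefore explain the same data by quite different shifts of other covariates. Theorem 9 rules this out, by showing that such an explanation would produce too many solutions of an elliptic equation. Once the shifts are pinned down, an alternating sum of experiments reproduces a hard intervention.

The generality has a price. The family of experiments is infinite-dimensional and contains arbitrarily large shifts, and consistency needs a growing number of repetitions. As in the thesis, the covariates are measured jointly and only covariates are intervened on.

## 2 Causal models with feedback

### 2.1 Stable structural causal models

We consider structural causal models (SCMs) $\mathcal C$ of the form
$$X:=f(X,U),\qquad Y:=g(X,U),$$
where $X\in\mathbb R^d$, $Y\in\mathbb R$, and $f,g$ are measurable. The variable $U$ collects all noise and takes values in an arbitrary measurable space. We call a value $u$ a *unit*, and write $[d]=\{1,\dots,d\}$.

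A larger SCM takes this form if its hidden variables and response can be solved for uniquely when $X$ is held fixed (Bongers et al., 2021). Thus $f$ includes feedback through $Y$ and through hidden variables, and $f_j$ may depend on $x_j$.

For positive weights $\lambda_1,\dots,\lambda_d$, put $\langle a,b\rangle_\lambda=\sum_j\lambda_ja_jb_j$, with norm $|\cdot|_\lambda$.

**Definition 1.** The SCM is *stable* if there are $L\ge1$, $\theta\in[0,1)$ and positive weights $\lambda$ such that the following hold.

- **(S1)** For every $u$, the map $f(\cdot,u)$ is continuously differentiable, and $f(\cdot,u)$ and $g(\cdot,u)$ are $L$-Lipschitz. Moreover, $E|f(0,U)|^2<\infty$.
- **(S2)** For all $x,x^*,u$,
$$\langle f(x^*,u)-f(x,u),x^*-x\rangle_\lambda\le\theta|x^*-x|_\lambda^2 .$$
- **(S3)** For every polynomial $\chi$ on $d\times d$ matrices, there is a jointly continuous function $\rho[\chi](x,v)$ such that, for all $x$ and all Borel sets $B$,
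$$E\big[\chi(Df(x,U))\,1\{f(x,U)\in B\}\big]=\int_B\rho[\chi](x,v)\,dv .$$
Moreover, $\rho[1]>0$ everywhere.

Here $Df$ is the Jacobian in $x$.

**Example 2.** Suppose that $f(x,U)=f_0(x,U_0)+N$ satisfies (S1), where $N$ is independent of $U_0$ and has a bounded, continuous, positive density $q$. Then (S3) holds with
$$\rho[\chi](x,v)=E\big[\chi(Df_0(x,U_0))\,q(v-f_0(x,U_0))\big].$$
The response may depend on both $U_0$ and $N$ in any way.

Condition (S2) holds for uniform contractions, and for skew-symmetric feedback of any strength. Given (S1), it also holds for every acyclic model: number the covariates in causal order and take $\lambda_j=r^{2j}$ with $r$ small. In particular, Hoffmann's linear Gaussian models with non-degenerate noise are stable.

Our target is the law of $g(x,U)$, which is the law of $Y$ under $do(X:=x)$. We call $X_j$ an *effective direct cause* of $Y$ if this law depends on $x_j$. These are the parents that a randomized experiment on all covariates would reveal. In Hoffmann's model they are exactly the parents of $Y$ among the covariates.

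### 2.2 Interventions

Fix $\eta\in(0,1-\theta)$, which we regard as one of the constants of the model, and put $c=1-\theta-\eta$. The letter $C$ denotes positive constants depending only on $d$ and the constants of the models involved.

**Definition 3.** A function $\mathbb R\to\mathbb R$ is *admissible* if its difference quotients lie in $[-L,\eta]$. A *shift* is a map $W(x)=(W_1(x_1),\dots,W_d(x_d))$ with admissible components. Under the shift, the covariates solve
$$X=f(X,U)+W(X).\tag{1}$$

Equivalently, the $j$'th assignment becomes $X_j:=\tau_j(f_j(X,U))$, where $\tau_j=(\mathrm{id}-W_j)^{-1}$ is increasing. Constant $W$ gives Hoffmann's mean shifts.

For each unit, the map $G_W(x)=x-f(x,u)-W(x)$ is Lipschitz and satisfies
$$\langle G_W(x^*)-G_W(x),x^*-x\rangle_\lambda\ge c|x^*-x|_\lambda^2.\tag{2}$$
For small $s>0$ and any $w$, the map $x\mapsto x-s(G_W(x)-w)$ is therefore a contraction. So $G_W$ is a bijection with a $C$-Lipschitz inverse, and (1) has a unique solution $X^W$, which is measurable and square integrable.

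The same argument applies if the covariates in $T\subseteq[d]$ are held at $x_T$ and the others are shifted. The solution is then $C$-Lipschitz in $x_T$.

We write $\mathcal L(W)$ for the pair (law of $X$, law of $Y$) under $W$. We write $\mathcal L(W;x_T)$ for this pair when $X_T$ is also held at $x_T$, in which case $W_T$ plays no role.

Within one model, shifts that give similar laws of $X$ must be similar.

**Proposition 4.** *Let $W,W^*$ be shifts in a stable SCM, and put $h=W^*-W$.*

*(a) For every unit, $C^{-1}|h(X^W)|\le|X^{W^*}-X^W|\le C|h(X^W)|$.*

*(b) If $(Z,Z^*)$ is any coupling of the laws of $X^W$ and $X^{W^*}$, then $E|h(X^W)|^2\le C\,E|Z^*-Z|^2$.*

*Proof.* Write $X=X^W$, $X^*=X^{W^*}$ and $\Delta=X^*-X$. Part (a) follows from $G_{W^*}(X^*)-G_{W^*}(X)=h(X)$.

For (b), let $\Phi(x)=\sum_j\lambda_j\int_0^{x_j}W_j$, define $\Phi^*$ likewise, and put $R=\Phi^*-\Phi$. The slopes of the shifts are at most $\eta$, so
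$$\begin{aligned}\Phi(X^*)-\Phi(X)&\le\langle W(X),\Delta\rangle_\lambda+\tfrac\eta2|\Delta|_\lambda^2,\\ \Phi^*(X)-\Phi^*(X^*)&\le-\langle W^*(X^*),\Delta\rangle_\lambda+\tfrac\eta2|\Delta|_\lambda^2.\end{aligned}$$
Adding these, and using (1) and (S2), gives $c|\Delta|_\lambda^2\le R(X^*)-R(X)$. The expectation of the right side depends only on the two laws.

Put $a^2=E|h(X)|^2$ and $b^2=E|Z^*-Z|^2$. Since $h$ is $C$-Lipschitz, Taylor's formula gives
$$c\,E|\Delta|_\lambda^2\le E\big[R(Z^*)-R(Z)\big]\le C(ab+b^2).$$
By (a), $a^2\le C(ab+b^2)$, and hence $a\le Cb$. ∎

Next we vary the shift of one covariate $X_j$. Fix a *background*, in which each other covariate is either held at a value or given an admissible shift. Let $\xi(z,u)$ be the solution when $X_j$ is held at $z$, and put
$$m(z,u)=z-f_j(\xi(z,u),u).$$
This is the size of the shift that would bring the unit to level $z$.

**Proposition 5.** *In a stable SCM, if $X_j$ is given the admissible shift $V$, then the solution is $\xi(Z^V,U)$, where*
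$$Z^V\le z\iff V(z)\le m(z,U).\tag{3}$$
*If no covariate is held in the background, then $v\mapsto F(z,v):=P(m(z,U)\ge v)$ is a decreasing bijection from $\mathbb R$ onto $(0,1)$, for every $z$.*

*Proof.* Let $z<z^*$ and $\Delta=\xi(z^*,u)-\xi(z,u)$. Let $W$ be the background shift, with zeros at $j$ and at the held coordinates. In the left side of (2), evaluated at these two solutions, only coordinate $j$ contributes. By (S2),
$$\lambda_j\big(m(z^*,u)-m(z,u)\big)(z^*-z)\ge(1-\theta)|\Delta|_\lambda^2-\eta\sum_{l\ne j}\lambda_l\Delta_l^2\ge(1-\theta)\lambda_j(z^*-z)^2 .$$
Thus the difference quotients of $m(\cdot,u)$ lie in $[1-\theta,C]$. The function $m(\cdot,u)-V$ is then strictly increasing with a unique zero $Z^V$, which gives the solution and proves (3).

Now suppose that no covariate is held. For constant $v$, the variable $Z^v$ has a positive density by Proposition 6 below, whose proof does not use the present result. Hence $P(m(z,U)=v)=P(Z^v=z)=0$, so $F(z,\cdot)$ is continuous. For $v<v^*$ we have $Z^{v^*}\ge Z^v+(v^*-v)/C$, so
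$$F(z,v)-F(z,v^*)=P(Z^v\le z<Z^{v^*})>0.$$
The limits at $-\infty$ and $\infty$ are $1$ and $0$. ∎

Finally, we need the effect of a small change of the shift. Let $\mathcal H_W$ be the Hilbert space of maps $k(x)=(k_1(x_1),\dots,k_d(x_d))$ with $\|k\|^2=E|k(X^W)|^2<\infty$.

**Proposition 6.** *For every shift $W$ in a stable SCM, $X^W$ has a density $p_W$ that is locally bounded above and away from zero. There is a measurable matrix field $A_W$ such that*
$$|A_W|\le Cp_W,\qquad\langle A_W\zeta,\zeta\rangle_\lambda\ge C^{-1}p_W|\zeta|^2\quad(\zeta\in\mathbb R^d),\tag{4}$$
*and such that the following holds. If $W^n$ are shifts, $0\ne t_n\to0$, and $(W^n-W)/t_n\to k$ weakly in $\mathcal H_W$, then*
$$\frac{E\psi(X^{W^n})-E\psi(X^W)}{t_n}\to\int\nabla\psi^tA_Wk\,dx\qquad\text{for all }\psi\in C_c^\infty(\mathbb R^d).$$

The proof is in Appendix A.

## 3 Causal discovery from unpaired data

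### 3.1 The problem we try to solve

Let $\mathcal C$ be the true stable SCM, and fix any $\varepsilon\in(0,\eta]$.

**Definition 7.** An *inexact shift* of a covariate is a function $V\in C^\infty(\mathbb R)$ with
$$\sup V-\inf V<\varepsilon,\qquad\sup|V'|<\varepsilon.$$
For $S\subseteq[d]$, let $\mathcal D_S$ be the set of $W$ such that $W_j$ is an inexact shift for $j\in S$, and $W_j=0$ for $j\notin S$.

The inexact shifts form a convex set that contains all constants. The case $S=[d]$ corresponds to Hoffmann's alltargets setting.

**Problem.** Infer the effect of $do(X_S:=x_S)$ from the pairs $\mathcal L(W)$, $W\in\mathcal D_S$, without being told which $W$ produced which pair.

A competing explanation of the data consists of a stable SCM $\bar{\mathcal C}$, with its own constants, and a shift $\bar W$ in $\bar{\mathcal C}$ for each $W\in\mathcal D_S$. The shift $\bar W$ may target any covariates, and we assume nothing about how it depends on $W$. Objects that belong to $\bar{\mathcal C}$ carry a bar.

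### 3.2 Recovering the unknown shifts

All divergences below are taken in the sense of distributions. We use the following fact, proved in Appendix B.

**Lemma 8.** *Let $Q=Q_1\times\dots\times Q_d$ be a product of open intervals. Let $A$ be a locally bounded measurable matrix field on $Q$ whose diagonal entries are locally bounded below by positive constants. Then the maps $k(x)=(k_1(x_1),\dots,k_d(x_d))$ with $k_j\in L^2_{\rm loc}(Q_j)$ and $\operatorname{div}(Ak)=0$ on $Q$ form a finite-dimensional space.*

**Theorem 9** (Rigidity of unknown shifts)**.** *Let $\mathcal C$ and $\bar{\mathcal C}$ be stable. Suppose that, for every $W\in\mathcal D_S$, the law of $X$ under $W$ in $\mathcal C$ equals the law of $X$ under $\bar W$ in $\bar{\mathcal C}$. Then $\bar W_j$ does not depend on $W$ for $j\notin S$. For $j\in S$ there are increasing bijections $\Psi_j(z,\cdot):\mathbb R\to\mathbb R$ such that*
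$$\bar W_j(z)=\Psi_j(z,W_j(z))\qquad\text{for all }W\in\mathcal D_S,\ z\in\mathbb R.$$

*Proof.* The first three steps show that changing one coordinate of $W$ changes only the same coordinate of $\bar W$. We may assume that this is coordinate $1\in S$, and that $d\ge2$.

*Step 1: linearization.* Fix $W\in\mathcal D_S$. The two models share the density $p=p_W$, and therefore the space $\mathcal H=\mathcal H_W$. Let $p_1$ be the first marginal density, and write $A=A_W$ and $\bar A=\bar A_{\bar W}$.

We first note that, for a vector field $\Omega$ with $\int|\Omega|^2/p<\infty$,
$$\operatorname{div}\Omega=0\text{ on }\mathbb R^d\quad\Longrightarrow\quad\int\ell^t\Omega=0\ \text{ for all }\ell\in\mathcal H.\tag{5}$$
By density, it suffices to take $\ell_j\in C_c^\infty(\mathbb R)$. Then $\ell=\nabla\Phi$ for a bounded smooth $\Phi$. Test against $\Phi(x)\chi(x/r)$, where $\chi$ is a smooth cutoff equal to one near zero, and let $r\to\infty$. Since $\Omega$ is integrable, (5) follows.

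By (4), the form $(k,\ell)\mapsto\int\langle\bar Ak,\ell\rangle_{\bar\lambda}$ is bounded and coercive on $\mathcal H$. Multiplication by the weights is an isomorphism of $\mathcal H$. The Lax–Milgram theorem therefore gives a bounded linear map $\mathcal T:L^2(p_1)\to\mathcal H$, where $\mathcal Th$ is the unique solution of
$$\int\ell^t\bar A\,\mathcal Th=\int\ell^tA\,(he_1)\qquad\text{for all }\ell\in\mathcal H.\tag{6}$$

Let $h$ be smooth with $h$ and $h'$ bounded. Then $W^s=W+she_1$ lies in $\mathcal D_S$ for small $|s|$; let $\bar W^s$ be its competing shift. Proposition 4(a), applied in $\mathcal C$, couples the laws of $X^W$ and $X^{W^s}$ at distance $O(|s|)$. Proposition 4(b), applied in $\bar{\mathcal C}$ with this coupling, shows that $(\bar W^s-\bar W)/s$ is bounded in $\mathcal H$.

Let $k$ be a weak limit point as $s\to0$. Proposition 6, applied in both models, gives $\operatorname{div}(\bar Ak-A(he_1))=0$. By (5) and (6), $k=\mathcal Th$. We conclude that
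$$(\bar W^s-\bar W)/s\to\mathcal Th\quad\text{weakly in }\mathcal H,\tag{7}$$
and that
$$\operatorname{div}(\bar A\,\mathcal Th)=\operatorname{div}(A\,(he_1)).\tag{8}$$
By continuity, (8) holds for all $h\in L^2(p_1)$.

*Step 2: $\mathcal Th$ has only a first component.* For $k\in\mathcal H$, write $k_{-1}=(k_2,\dots,k_d)$, and define the flux through a hyperplane by
$$\operatorname{flux}_k(x_1)=\int(\bar Ak)_1\,dx_{-1}.$$
Let $\hat k$ have the components $\hat k_{-1}=k_{-1}$ and
$$\hat k_1=k_1-\operatorname{flux}_k\Big/\int\bar A_{11}\,dx_{-1}.$$
By (4), the subtracted term is bounded in absolute value by $C\,E[\,|k(X^W)|\mid X_1^W=x_1]$. Hence $\hat k\in\mathcal H$. The contribution of $k_1$ cancels, so $\hat k$ is a linear function of $k_{-1}$ alone. Define
$$\mathcal R(k_{-1})=\operatorname{div}(\bar A\hat k).$$
This linear map is injective. Indeed, if $\mathcal R(k_{-1})=0$, then (5) and coercivity give $\hat k=0$.

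Suppose that $h$ vanishes outside a compact interval $J$, and let $k=\mathcal Th$. Taking $\ell=\ell_1e_1$ in (6) shows that $\operatorname{flux}_k=h\int A_{11}\,dx_{-1}$, which vanishes outside $J$. So $\hat k=k$ outside the slab $J\times\mathbb R^{d-1}$. By (8), both $\operatorname{div}(\bar Ak)$ and $\mathcal R(k_{-1})$ are supported in this slab.

Assume for contradiction that $(\mathcal Th)_{-1}\ne0$ for some $h$. By continuity we may take $h$ supported in a compact interval $[a,b]$. The map
$$z\mapsto\big(\mathcal T(h1_{[a,z]})\big)_{-1}$$
is continuous and non-constant on $[a,b]$, so it takes infinitely many values. Given $n$, choose $2n$ points with distinct values, sort them, and group them in consecutive pairs. This gives disjoint compact intervals $J_1,\dots,J_n\subseteq[a,b]$ such that $k^i=\mathcal T(h1_{J_i})$ satisfies $k^i_{-1}\ne0$.

The distributions $\mathcal R(k^i_{-1})$ are non-zero and have disjoint supports. Hence $k^1_{-1},\dots,k^n_{-1}$ are linearly independent. The restrictions of $k^1,\dots,k^n$ to $Q=(b,\infty)\times\mathbb R^{d-1}$ are then linearly independent too, since restriction leaves $k^i_{-1}$ intact. But they all solve $\operatorname{div}(\bar Ak)=0$ on $Q$. As $n$ is arbitrary, this contradicts Lemma 8.

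*Step 3: integration.* Let two members of $\mathcal D_S$ differ only in coordinate 1, and let $W^s$, $s\in[0,1]$, be the segment between them. Steps 1 and 2 apply at every point of the segment.

Take $l\ne1$ and $\zeta\in C_c(\mathbb R)$. The functional $k\mapsto\int\zeta k_l$ is continuous on each $\mathcal H_{W^s}$, because the marginal densities are locally bounded below. By (7), the function $s\mapsto\int\zeta\,\bar W^s_l$ has derivative zero everywhere, so it is constant. Hence $\bar W^0_l=\bar W^1_l$.

Changing one coordinate at a time, we see that $\bar W_j$ depends only on $W_j$, for every $j\in[d]$.

*Step 4: calibration.* Let $j\in S$, and vary $W_j$ with $W_{-j}=0$. By Step 3, the background is fixed in both models. By (3), the equality of the laws of $X_j$ reads
$$F(z,W_j(z))=\bar F(z,\bar W_j(z)).$$
By Proposition 5, we can take $\Psi_j(z,\cdot)=\bar F(z,\cdot)^{-1}\circ F(z,\cdot)$. ∎

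Some recalibration is unavoidable. For instance, multiplying both $x-f(x,u)$ and $W$ by a constant in $(0,1)$ changes no solution of (1).

### 3.3 From shifts to hard interventions

**Definition 10.** Let $z\in\mathbb R$ and $\delta>0$. A *ladder at $(z,\delta)$* consists of admissible functions $V_i,V_i^*$, $i\in\mathbb Z$, such that

1. $V_{i-1}\le V_i^*\le V_i$;
2. $V_i^*=V_i$ on $(-\infty,z]$, and $V_i^*=V_{i-1}$ on $[z+\delta,\infty)$;
3. $V_i(z)\to\pm\infty$ as $i\to\pm\infty$.

Ladders of inexact shifts exist for every $(z,\delta)$. Let $\sigma$ be smooth and non-decreasing, equal to $0$ on $(-\infty,z]$ and to $1$ on $[z+\delta,\infty)$. Then take $V_i=is$ and $V_i^*=(i-\sigma)s$ with $s>0$ small.

**Proposition 11.** *In a stable SCM, fix a covariate $X_j$, a background, and a bounded Lipschitz function $\phi$. Let $\mu(V)$ be the mean of $\phi(X,Y)$ when $X_j$ is shifted by $V$, and let $\mu_z$ be the mean when $X_j$ is held at $z$. For a ladder at $(z,\delta)$, put*
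$$\Sigma_n=\mu(V_{-n})+\sum_{i=-n+1}^n\big(\mu(V_i^*)-\mu(V_{i-1})\big).$$
*Then $\limsup_n|\Sigma_n-\mu_z|\le C\operatorname{Lip}(\phi)\,\delta$.*

*Proof.* Fix a unit, and let $\gamma(t)$ be the value of $\phi(X,Y)$ when $X_j$ is held at $t$. This function is bounded and $C\operatorname{Lip}(\phi)$-Lipschitz. Write $Z_i=Z^{V_i}$ and $Z_i^*=Z^{V_i^*}$. By (3), we have $Z_{i-1}\le Z_i^*\le Z_i$, and $\Sigma_n$ is the expectation of
$$\gamma(Z_{-n})+\sum_{i=-n+1}^n\int_{Z_{i-1}}^{Z_i^*}\gamma'(t)\,dt.\tag{9}$$
Again by (3),
$$[Z_{i-1},Z_i^*)=\{t:V_{i-1}(t)\le m(t,u)<V_i^*(t)\}.$$
These intervals are disjoint and do not meet $[z+\delta,\infty)$. Within $(-\infty,z]$ they agree with the intervals $[Z_{i-1},Z_i)$, whose union is $[Z_{-n},Z_n)$.

Hence (9) differs by at most $\operatorname{Lip}(\gamma)\delta$ from $\gamma(z_n)$, where $z_n$ is the point of $[Z_{-n},Z_n]$ nearest to $z$. For large $n$ we have $V_{-n}(z)\le m(z,u)<V_n(z)$, so $z_n=z$. Dominated convergence finishes the proof. ∎

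The weights in $\Sigma_n$ do not depend on $X$, so no pairing is needed. Ladders are defined by order relations, so they survive the recalibration in Theorem 9. These two observations give our main result.

**Theorem 12** (Identification from unpaired data)**.** *Let $\mathcal C$ and $\bar{\mathcal C}$ be stable, and suppose that $\mathcal L(W)=\bar{\mathcal L}(\bar W)$ for every $W\in\mathcal D_S$.*

*(a) If $S=[d]$, then $Y$ has the same law under $do(X:=x)$ in both models, for every $x$. In particular, the effective direct causes of $Y$ are the same.*

*(b) Suppose that the control experiment is labelled, so that $\bar W=0$ when $W=0$. Then, for every $T\subseteq S$ and every $x_T$, the models agree on the law of $X$ and on the law of $Y$ under $do(X_T:=x_T)$.*

*Proof.* We show by induction on $T\subseteq S$ that
$$\mathcal L(W;x_T)=\bar{\mathcal L}(\bar W;x_T)\qquad\text{for all }W\in\mathcal D_S\text{ and all }x_T.\tag{10}$$
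The case $T=\emptyset$ is the assumption.

Assume (10) for $T$. Fix $j\in S\setminus T$, together with $x_T$, $z$ and $W_{-j}$. Let $W_j$ run through a ladder of inexact shifts at $(z,\delta)$. By Theorem 9, $\bar W_{-j}$ stays fixed, and $\bar W_j$ runs through a ladder at $(z,\delta)$ in $\bar{\mathcal C}$.

Let $\phi$ be a bounded Lipschitz function of $X$ alone or of $Y$ alone. By (10), the sums $\Sigma_n$ are equal in the two models. Proposition 11 gives $|\mu_z-\bar\mu_z|\le C\operatorname{Lip}(\phi)\delta$. Since $\delta$ is arbitrary, $\mu_z=\bar\mu_z$, which proves (10) for $T\cup\{j\}$.

For (a), take $T=[d]$. For (b), take $W=0$. ∎

### 3.4 Finite data case

Give the set of shifts the topology of locally uniform convergence. Let the unobserved shifts $W^1,W^2,\dots$ be iid from an unknown law whose support contains $\mathcal D_{[d]}$. Their coordinates may be dependent.

For an example, take Hoffmann's Gaussian mean shifts and add $\varepsilon\omega_j(x_j)$ to coordinate $j$. Here the $\omega_j$ are independent of each other and of the mean shifts, and have full support among the 1-Lipschitz functions bounded by one.

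In experiment $k$ we observe $X$ on $n_k$ independent units and $Y$ on $n_k$ further independent units. Let $\hat{\mathcal L}_k$ be the pair of empirical laws. Let $\operatorname{dist}$ be the sum of the bounded Lipschitz distances between the two components of such pairs.

We identify an SCM with the law of the random continuous function $(f(\cdot,U),g(\cdot,U))$. Let $\mathcal M$ be a weakly compact set of stable SCMs with common $L,\theta,\eta$, and with weights in a common compact subset of $(0,\infty)$.

Such sets can be nonparametric. One example consists of the models of Example 2 with these constants, standard Gaussian $N$, and fixed bounds on $E|f_0(0,U_0)|^2$, $E\,g(0,U)^2$ and the Lipschitz constant of $Df_0$. It is compact by the Arzelà–Ascoli and Prokhorov theorems.

Choose $\hat{\mathcal C}_K\in\mathcal M$ and shifts $\hat W^{1,K},\dots,\hat W^{K,K}$ that minimize
$$\frac1K\sum_{k=1}^K\operatorname{dist}\big(\hat{\mathcal L}_k,\mathcal L^{\hat{\mathcal C}_K}(\hat W^{k,K})\big)$$
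to within $1/K$.

**Proposition 13.** *In this setting, suppose that $\mathcal C\in\mathcal M$ and that $n_k\to\infty$, at any rate. Then almost surely, for every $x$, the law of $Y$ under $do(X:=x)$ in $\hat{\mathcal C}_K$ converges weakly to the true one.*

*Proof.* By (2), the solution of (1) depends continuously on $f(\cdot,u)$ and $W$. By Skorokhod's representation theorem, $\mathcal L^{\mathcal C}(W)$ is therefore jointly continuous in the model and the shift.

The variables $\operatorname{dist}(\hat{\mathcal L}_k,\mathcal L(W^k))$ are independent and bounded, and their means tend to zero. Their averages thus tend to zero almost surely. Comparing the fit with the truth gives
$$\frac1K\sum_{k=1}^K\operatorname{dist}\big(\mathcal L(W^k),\mathcal L^{\hat{\mathcal C}_K}(\hat W^{k,K})\big)\to0.\tag{11}$$
Almost surely, every open set that meets $\mathcal D_{[d]}$ also contains a fraction of the $W^k$ with positive lower limit. This follows from the strong law applied to a countable base. Fix an outcome with both properties.

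Take a subsequence along which $\hat{\mathcal C}_K\to\bar{\mathcal C}\in\mathcal M$, and fix $W\in\mathcal D_{[d]}$. We can choose $k(K)\le K$ such that $W^{k(K)}\to W$ and the corresponding term of (11) tends to zero. Write $\hat W^K$ for the corresponding fitted shift. Then $\mathcal L^{\hat{\mathcal C}_K}(\hat W^K)\to\mathcal L(W)$.

In the fitted models, (1) gives $|\hat W^K(0)|\le|f(0,U)|+C|X|$, and both terms on the right are tight. So $\hat W^K(0)$ is bounded, and a further subsequence of $\hat W^K$ converges to a shift $\bar W$. By continuity, $\bar{\mathcal L}(\bar W)=\mathcal L(W)$.

Theorem 12(a) now shows that every limit point $\bar{\mathcal C}$ has the true interventional laws. Compactness of $\mathcal M$ finishes the proof. ∎

## 4 When are constant shifts enough?

We now ask which covariates need inexact shifts. Let $\mathcal E_S$ be the set of $W$ such that $W_j$ is an inexact shift for $j\in S$, and a constant for $j\notin S$. In this section the researcher is told the shifts, so the negative statements hold for unknown shifts as well.

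**Theorem 14.** *Fix $\varepsilon\in(0,1)$ and a directed graph $\mathcal G$ on $[d]$, with loops allowed. Consider the stable SCMs with $\eta\ge\varepsilon$ in which each $f_j$ depends on $x$ only through the parents of $j$ in $\mathcal G$. Suppose that all experiments in $\mathcal E_S$ are carried out, with known shifts.*

*(a) The unpaired laws determine the laws of $Y$ under $do(X:=x)$ throughout this class if and only if $S=[d]$.*

*(b) The joint laws of $(X,Y)$ do so if and only if $S$ meets every directed cycle of $\mathcal G$.*

*Proof.* Sufficiency in (a) follows from Theorem 12.

For sufficiency in (b), repeated use of Proposition 11 determines the joint law when $X_S$ is held at $x_S$ and $X_{S^c}$ has any constant shift $w$. The graph on $S^c$ is acyclic. For every unit, $x_{S^c}\mapsto x_{S^c}-f_{S^c}(x,u)$ is therefore a bijection with Jacobian determinant one. For $\zeta\in C_c$ and bounded Lipschitz $\phi$, a change of variables gives
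$$\int E_w[\zeta(X_{S^c})\phi(Y)]\,dw=\int\zeta(x_{S^c})\,E\phi(g(x,U))\,dx_{S^c}.$$
This determines the continuous function $x\mapsto E\phi(g(x,U))$.

Both counterexamples use a function $r(x,u)$ with $|r|\le1/2$, uniformly Lipschitz in $x$. The response is the quantile function of the density $1+r\cdot(2y-1)$ on $[0,1]$, evaluated at an independent uniform variable. It is uniformly Lipschitz in $x$, since this density is at least $1/2$. We compare with the model that has the same $f$ and $r=0$, in which no covariate affects $Y$. All these models are stable by Example 2.

For (a), let $j\notin S$, let $f(x,U)=N$ be standard Gaussian, and take
$$r=\tfrac12\sin(N_j)\cos(x_j-N_j).$$
Under a constant shift $w_j$ we have $r=\frac12\sin(N_j)\cos(w_j)$, which has mean zero. So $Y$ is uniform in every experiment, as it is when $r=0$. Under $do(X:=x)$, however, $Er=\frac12E[\sin^2N_j]\sin x_j$ is not identically zero.

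For (b), take a directed cycle that avoids $S$. Let the covariates off the cycle be independent Gaussian noise with no effects, and drop them from the notation. Let $s$ be a hidden uniform random sign. Let $M_s$ be a matrix with small non-zero entries on the edges of the cycle and zeros elsewhere, such that the product of the non-zero entries is $s\kappa$, with $\kappa>0$. Then $\det(I-M_s)=1-s\kappa$.

Put $f(x,U)=M_sx+N$, where $N$ is independent of $s$ and has the standard Gaussian density $\varphi$. For a non-negative, non-zero $b\in C_c^\infty$ and a small $a>0$, take
$$r=\frac{a\,s\,b(x)\,b(M_sx+N)}{(1-s\kappa)\,\varphi(N)}.$$
This is smooth and compactly supported in $(x,N)$.

Under a constant shift $w$, the density of $X$ given $s$ is $(1-s\kappa)\varphi(x-M_sx-w)$. On $\{X=x\}$ we have $N=x-M_sx-w$. The product of this density and $r$ is thus $a\,s\,b(x)b(x-w)$, which averages to zero over $s$. So $Y$ is uniform and independent of $X$ in every experiment, as it is when $r=0$. Under $do(X:=x)$, however,
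$$Er=\frac{a\kappa}{1-\kappa^2}\,b(x)\int b,$$
which is not identically zero. ∎

The feedback in the last example can be arbitrarily weak.

## 5 Discussion

We have seen that, in stable models and with a rich family of inexact shifts, unpaired data with unknown interventions determine the same response distributions as randomized experiments on all covariates. Neither acyclicity, additive confounding nor faithfulness is needed. With constant shifts only, this fails for unpaired data in acyclic models, and it fails for paired data as soon as the graph has a cycle.

Our results concern identification and consistency. The estimator in Section 3.4 is not computationally efficient, and we give no rate. Unlike DPOLS and the estimator of Schur et al. (2026), it uses a growing number of repetitions, and we do not know whether a bounded number can suffice. Theorem 14 shows that some departure from constant shifts is necessary, but leaves open whether a finite-dimensional family of unknown distortions is enough. Interventions on hidden variables or directly on the response are not covered.

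## Appendix A The effect of a small change of the shift

In this appendix we prove Proposition 6. Choose Borel versions of the derivatives $W_j'$ with values in $[-L,\eta]$, and put
$$B_W(x,M)=I-\operatorname{diag}\big(W_1'(x_1),\dots,W_d'(x_d)\big)-M.$$
If $M$ is a value of $Df$, then (S2) gives $\langle B_W\zeta,\zeta\rangle_\lambda\ge c|\zeta|_\lambda^2$. Hence $B_W$ and $B_W^{-1}$ are bounded, and all real eigenvalues of $B_W$ are positive. It follows that
$$C^{-1}\le\det B_W\le C,\qquad\langle B_W^{-1}\zeta,\zeta\rangle_\lambda\ge C^{-1}|\zeta|^2 .$$

The determinant and the adjugate $\operatorname{adj}B_W=(\det B_W)B_W^{-1}$ are polynomials in $M$. Define, entry by entry,
$$p_W(x)=\rho[\det B_W(x,\cdot)](x,x-W(x)),\qquad A_W(x)=\rho[\operatorname{adj}B_W(x,\cdot)](x,x-W(x)).$$
Continuous densities are unique. So $\chi\mapsto\rho[\chi](x,v)$ is linear, and it is non-negative whenever $\chi\ge0$ on the range of $Df$. This proves (4). It also shows that $p_W$ is within constant factors of $\rho[1](x,x-W(x))$, which gives the local bounds.

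*The density.* For each unit, the map $w\mapsto X^{W+w}$, $w\in\mathbb R^d$, is the inverse of the bi-Lipschitz map $G_W$. Let $\Theta(x,M)$ be Borel, compactly supported in $x$, and bounded for $M$ in the range of $Df$. Suppose that $\Theta\det B_W$ is a polynomial in $M$ of bounded degree. For $\zeta\in C_c(\mathbb R^d)$, the change of variables $w=G_W(x)$, followed by (S3), gives
$$\begin{aligned}&\int\zeta(w)\,E\,\Theta\big(X^{W+w},Df(X^{W+w},U)\big)\,dw\\&\quad=\int E\big[\zeta(G_W(x))\,(\Theta\det B_W)(x,Df(x,U))\big]\,dx\\&\quad=\int\zeta(w)\int\rho[(\Theta\det B_W)(x,\cdot)](x,x-W(x)-w)\,dx\,dw.\end{aligned}\tag{12}$$
Taking $\Theta=\psi(x)$, with $\psi\in C_c^\infty$, gives $E\psi(X^{W+w})=\int\psi\,p_{W+w}$ for almost every $w$. Both sides are continuous in $w$, so $p_W$ is the density of $X^W$.

*A finite difference.* Let $W^*$ be another shift, and put $h=W^*-W$ and $W^s=W+sh$. For fixed $u$ and $w$, the path $s\mapsto X^s:=X^{W^s+w}$ is Lipschitz on $[0,1]$ by Proposition 4(a). It satisfies
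$$G_{W^s}(X^{s+r})-G_{W^s}(X^s)=r\,h(X^{s+r}).$$
Bi-Lipschitz maps preserve null sets. So, for fixed $u$ and $s$ and almost every $w$, the map $G_{W^s}$ is differentiable at $X^s$ with derivative $B_{W^s}$. At such points $\partial_sX^s=B_{W^s}^{-1}h(X^s)$.

Apply (12) at $W^s$ with $\Theta=\nabla\psi^tB_{W^s}^{-1}h$, and integrate over $s$. By Fubini's theorem, and then continuity in $w$,
$$E\psi(X^{W^*})-E\psi(X^W)=\sum_j\int h_j(z)\int_0^1\Gamma_j^{W^s}(z)\,ds\,dz,\tag{13}$$
where $\Gamma_j^W(x_j)=\int(\nabla\psi^tA_W)_j\,dx_{-j}$.

*Continuity of $\Gamma$.* Column $j$ of an adjugate does not involve row $j$ of the matrix, and is affine in each other row. Hence
$$(\nabla\psi^tA_W)_j=\sum_{T\subseteq[d]\setminus\{j\}}a_T(x,x-W(x))\prod_{l\in T}W_l'(x_l),$$
where the $a_T$ are continuous and vanish for $x$ outside the support of $\psi$.

Suppose that shifts $W^n$ converge to $W$ locally uniformly. The factors $a_T(x,x-W^n(x))$ then converge uniformly. The products $\prod_{l\in T}(W^n_l)'(x_l)$ are uniformly bounded, and their integrals over boxes converge to those for $W$. So these products converge weak-$*$ in $L^\infty(\mathbb R^{d-1})$. Consequently $\Gamma_j^{W^n}\to\Gamma_j^W$ pointwise and boundedly, with a common compact support.

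*The limit.* Under the assumptions of Proposition 6, $W^n\to W$ in $\mathcal H_W$. The marginal densities are locally bounded below and the shifts are uniformly Lipschitz, so this convergence is locally uniform.

Take $W^*=W^n$ in (13) and divide by $t_n$. By dominated convergence, the inner integral converges to $\Gamma_j^W$ in $L^2$ of a compact interval. On that interval, $(W_j^n-W_j)/t_n$ converges weakly in $L^2$ to $k_j$. The limit is therefore $\sum_j\int k_j\Gamma_j^W=\int\nabla\psi^tA_Wk$. ∎

## Appendix B Finite dimension of the coordinatewise solutions

In this appendix we prove Lemma 8. Choose compact intervals $I_l\subset Q_l$ and non-negative, non-zero smooth functions $\chi_l$ supported in $I_l$. Put $\chi_{-j}=\prod_{l\ne j}\chi_l(x_l)$. For a solution $k$, define
$$q_j(x_j)=\int(Ak)_j\,\chi_{-j}\,dx_{-j},\qquad r_j(x_j)=\sum_{i\ne j}\int(Ak)_i\,\partial_i\chi_{-j}\,dx_{-j}.$$
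Testing the equation against $\zeta(x_j)\chi_{-j}$ shows that $q_j'=r_j$ weakly on $Q_j$. Expanding $Ak$ gives
$$q_j=a_jk_j+\sum_{l\ne j}\int_{I_l}\alpha_{jl}(\cdot,z)k_l(z)\,dz,\qquad r_j=b_jk_j+\sum_{l\ne j}\int_{I_l}\beta_{jl}(\cdot,z)k_l(z)\,dz,\tag{14}$$
where $a_j=\int A_{jj}\chi_{-j}\,dx_{-j}$. The functions $a_j$, $1/a_j$, $b_j$, $\alpha_{jl}$ and $\beta_{jl}$ are locally bounded and do not depend on $k$.

Consider the solutions whose restrictions lie in the unit ball of $\prod_jL^2(I_j)$. By (14), $q_j$ and $q_j'$ are bounded in $L^2(I_j)$. So the functions $q_j$ form a relatively compact subset of $L^2(I_j)$. The integral operators in (14) are Hilbert–Schmidt, hence compact. Solving the first identity for $k_j$ shows that these restrictions form a relatively compact set. By Riesz's theorem, the space of all restrictions of solutions is finite-dimensional.

It remains to show that restriction is injective. If $k_l=0$ on $I_l$ for all $l$, then (14) gives $q_j=a_jk_j$ and $q_j'=(b_j/a_j)q_j$ on $Q_j$. Since $q_j$ vanishes on $I_j$, Grönwall's inequality gives $q_j=0$ on $Q_j$. Hence $k=0$. ∎

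## References

Angrist, J. D., Graddy, K., and Imbens, G. W. (2000). The interpretation of instrumental variables estimators in simultaneous equations models with an application to the demand for fish. *Review of Economic Studies*, 67(3):499–527.

Bongers, S., Forré, P., Peters, J., and Mooij, J. M. (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49(5):2885–2915.

Brezis, H. (2011). *Functional Analysis, Sobolev Spaces and Partial Differential Equations.* Springer.

Evans, L. C. and Gariepy, R. F. (2015). *Measure Theory and Fine Properties of Functions.* CRC Press, revised edition.

Heckman, J. J., Urzua, S., and Vytlacil, E. (2006). Understanding instrumental variables in models with essential heterogeneity. *Review of Economics and Statistics*, 88(3):389–432.

Hoffmann, A. G. (2021). *Causal Discovery from Interventional Data.* Bachelor's thesis, University of Copenhagen.

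Hohenberg, P. and Kohn, W. (1964). Inhomogeneous electron gas. *Physical Review*, 136:B864–B871.

Imbens, G. W. and Newey, W. K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica*, 77(5):1481–1512.

Lee, S. and Salanié, B. (2018). Identifying effects of multivalued treatments. *Econometrica*, 86(6):1939–1963.

Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies*, 85(2):1193–1250.

Matzkin, R. L. (2008). Identification in nonparametric simultaneous equations models. *Econometrica*, 76(5):945–978.

Mooij, J. M., Magliacane, S., and Claassen, T. (2020). Joint causal inference from multiple contexts. *Journal of Machine Learning Research*, 21(99):1–108.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica*, 71(5):1565–1578.

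Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33(3):520–534.

Rothenhäusler, D., Heinze, C., Peters, J., and Meinshausen, N. (2015). backShift: Learning causal cyclic graphs from unknown shift interventions. *arXiv:1506.02494.*

Schur, F., Pfister, N., Ding, P., Mukherjee, S., and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: Is causal inference possible? *arXiv:2601.15254.*

Sethuraman, M. G. and Fekri, F. (2025). Differentiable cyclic causal discovery under unmeasured confounders. *arXiv:2508.08450.*

Turkoglu, A., Sethuraman, M. G., and Fekri, F. (2026). SCOUT: Cyclic causal discovery under soft interventions with unknown targets. *arXiv:2605.16620.*

van der Laan, L., Kallus, N., and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. *arXiv:2505.07729.*
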